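# The Sample Complexity of Continuous-time Mixed $\mathcal H_2/\mathcal H_\infty$ Control near the Feasibility Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much data is needed to learn a mixed $\mathcal H_2/\mathcal H_\infty$ controller for an unknown linear system driven by unmeasured Brownian noise. The state is observed continuously and has dimension at least two, the noise matrix is invertible, and the weights are positive definite. Let $\delta$ be the margin by which the $\mathcal H_\infty$ specification can be met, and let $\varepsilon$ be the tolerated excess cost. Around almost every plant, the local minimax experiment energy obeys one of two laws as $\delta\to0$, up to plant-dependent constants. If previewing the disturbance would not improve the optimal $\mathcal H_\infty$ gain, the energy is of order $\delta^{-1}+\varepsilon^{-1}(\delta+\varepsilon^2)^{-3/2}$. Otherwise it is of order $\delta^{-2}+\delta^{-4}/(\varepsilon+\varepsilon^2)$. The lower bounds hold for adaptive experiments and dynamic linear controllers. One static design rule attains both laws from a single trajectory. With the same experiment, certainty equivalence needs at least the square of the optimal amount of data merely to satisfy the constraint. Under the first law, a robust controller can be learned long before its robustness can be certified.

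**Index Terms.** Robust control, $\mathcal H_\infty$ control, sample complexity, Riccati equations, reinforcement learning.

## I. Introduction

The optimization side of mixed $\mathcal H_2/\mathcal H_\infty$ policy design is now well developed. Policy updates preserve the $\mathcal H_\infty$ constraint and converge globally [2], and the landscape has no spurious stationary points [3]. Cui and Molu [1] analyze a double-loop policy iteration for continuous-time plants with Brownian noise. They show that it tolerates sufficiently small errors, and they give a sampling-based version. They do not say how much data makes the errors small enough, or how much any method must use.

Existing statistical results fall mainly into three settings.

(i) *Linear quadratic regulation.* Robust synthesis around an estimate gives finite-sample guarantees [4]. Certainty equivalence has an excess cost quadratic in the model error [5], and it is asymptotically optimal for smooth objectives [6]. Lower bounds appear in [7], [8].

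(ii) *Risk-sensitive and robust design at a fixed level.* There are polynomial upper bounds for derivative-free methods [9] and regret bounds for episodic problems [10].

(iii) *Estimation of an $\mathcal H_\infty$ norm*, for which minimax lower bounds are known [11].

None of these determines the cost of learning as the specification $\gamma$ approaches its optimal value. Yet this is where the constraint matters most, and it is where the smoothness used in (i) breaks down.

*We ask for the least experiment energy that yields, with high probability, a feasible and $\varepsilon$-optimal controller.* The plant is

$$dx=(Ax+Bu)\,dt+D\,dW,\qquad z=Cx+Eu,\qquad x(0)=0, \tag{1}$$

where $A$ and $B$ are unknown and the Brownian motion $W$ is not measured. The margin $\delta$ is a lower bound on $1/\gamma^\star-1/\gamma$, where $\gamma^\star$ is the optimal gain of the true plant.

**Contributions.** Under Assumption 1 below, almost every plant is of one of two types. For Type I, a noncausal controller could not improve on $\gamma^\star$. For Type II it could. In a small known neighborhood of such a plant, the required energies are as follows.

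| Task | Type I | Type II |
|---|---|---|
| Feasible controller | $\delta^{-1}$ | $\delta^{-2}$ |
| Feasible and $\varepsilon$-optimal | $\delta^{-1}+\varepsilon^{-1}(\delta+\varepsilon^2)^{-3/2}$ | $\delta^{-2}+\delta^{-4}/(\varepsilon+\varepsilon^2)$ |
| Certified feasible | $\delta^{-2}$ | $\delta^{-2}$ |
| Feasible by certainty equivalence | at least $\delta^{-2}$ | at least $\delta^{-4}$ |

- The first three rows are matching upper and lower bounds, including a factor $\log(1/\alpha)$ for failure probability $\alpha$. Their constants depend on the plant and its dimensions.
- The upper bounds are attained by a design rule that needs only an estimate and its confidence radius. It needs no feasible initial gain and no knowledge of the type.
- The last row concerns least squares with the experiment of Algorithm 1. It applies to any policy iteration that is run to convergence on that estimate at the prescribed $\gamma$.

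The two ways in which an $\mathcal H_\infty$ Riccati solution can cease to exist are classical [12], [13], and plants limited by a single frequency are studied in [14]. Enlarging the specification by a confidence radius follows the idea of [4]. Perturbations that leave a closed loop unchanged were used in [15], [16]. To our knowledge, the statistical dichotomy and the rates above are new.

**Notations.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. For transfer functions, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the $\mathcal H_2$ and $\mathcal H_\infty$ norms. For signals, $\|\cdot\|_2$ is the $L^2$ norm. Scalars added to matrices stand for multiples of $I$. Positive constants $c,C$ may change from line to line. They depend only on the weights, the reference plant, its neighborhood and the exploration gain. We write $a\asymp b$ if $cb\le a\le Cb$.

**Paper Structure.** Section II recalls the Riccati theory and defines the two types. Section III states and proves the results. Section IV discusses an example and the scope of the results. Proofs of the lemmas are in the Appendix.

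## II. Mixed Design: Riccati Equations and Two Types of Plant

**Assumption 1.** The state $x\in\mathbb R^n$, $n\ge2$, is observed continuously, and $u\in\mathbb R^m$. The matrices $C,D,E$ are known, $D$ is invertible, $C^\top C=Q\succ0$, $E^\top C=0$ and $E^\top E\succ0$.

After a change of coordinates, $D=I$ and $E^\top E=I$. Write $\Pi=[A\ B]$ and $\zeta=(x,u)$. Set $\|\Delta\|_Q=\|\Delta\operatorname{diag}(Q^{-1/2},I)\|$, so that $|\Delta\zeta|\le\|\Delta\|_Q|z|$.

A *controller* is a proper real-rational feedback $u=-K(s)x$. A *gain* is a constant controller. Let $T_K$ be the closed-loop map from $w$ to $z$ for $\dot x=Ax+Bu+w$. Define $r(K,\Pi)=1/\|T_K\|_\infty$ if $K$ is internally stabilizing, and $r(K,\Pi)=0$ otherwise. Let $r^\star(\Pi)=\sup_Kr(K,\Pi)=1/\gamma^\star$.

The controller is *feasible at level* $\rho=1/\gamma$ if $r(K,\Pi)>\rho$. Its mixed cost is then

$$J_\rho(K,\Pi)=\mathcal I_\rho(T_K),\qquad \mathcal I_\rho(T)=-\frac1{2\pi\rho^2}\int_{\mathbb R}\log\det(I-\rho^2T^*T)\,d\omega\ \ge\ \|T\|_2^2 .$$

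For gains, this is the trace cost minimized in [1], [2]. We denote its infimum by $J^\star_\rho(\Pi)$.

A *phasor* $(w,\zeta)$ at frequency $\omega$ consists of a disturbance $we^{i\omega t}$ and its steady response $\zeta e^{i\omega t}$. If $K$ stabilizes both $\Pi$ and $\Pi+\Delta$, a phasor $(w,\zeta)$ of the first loop gives the phasor $(w-\Delta\zeta,\zeta)$ of the second. Together with the small-gain theorem, this yields

$$|r(K,\Pi+\Delta)-r(K,\Pi)|\le\|\Delta\|_Q . \tag{2}$$

Thus $r^\star$ is 1-Lipschitz. Rescaling time gives $r^\star(\kappa\Pi)=\kappa r^\star(\Pi)$ for $\kappa>0$.

For data $\mathsf a=(A,Q,G)$ with $G\succeq0$, put

$$\Phi(\omega)=G+(i\omega-A)Q^{-1}(i\omega-A)^*,\qquad r_b(\mathsf a)^2=\min_\omega\lambda_{\min}\Phi(\omega).$$

The data of a plant are $(A,Q,BB^\top)$. The least $|z|^2$ subject to $(i\omega-A)x-Bu=w$ is $w^*\Phi(\omega)^{-1}w$. Hence $1/r_b$ is the optimal gain of a noncausal controller.

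**Proposition 1** (known results [12], [17]–[20]).

(a) For $0\le\rho\le r_b$, the equation

$$AX+XA^\top+XQX+\rho^2I-G=0 \tag{3}$$

has a unique symmetric solution $X(\mathsf a,\rho)$ for which $F=A^\top+QX$ has its spectrum in the closed right half-plane. This solution is continuous in $(\mathsf a,\rho)$. For $\rho<r_b$, the matrix $-F$ is Hurwitz, $X$ is analytic, and $\partial X/\partial(\rho^2)=-\int_0^\infty e^{-F^\top t}e^{-Ft}dt$. Every symmetric solution of (3) satisfies

$$\Phi(\omega)-\rho^2I=(i\omega+F)^*Q^{-1}(i\omega+F). \tag{4}$$

(b) For a plant and $\rho>0$, we have $\rho<r^\star$ if and only if $\rho<r_b$ and $X\succ0$. In that case let $P=X^{-1}$. The *central gain* $K^\star=B^\top P$ is feasible and attains $J_\rho^\star=\operatorname{Tr}P$. The saddle-point dynamics $A^\circ=A-BK^\star+\rho^2P$ have resolvent

$$\Gamma(s)=(s-A^\circ)^{-1}=X(s+F)^{-1}X^{-1}. \tag{5}$$

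(c) For a stabilizing gain $K$, the closed-loop data $(A-BK,\,Q+K^\top K,\,0)$ have $r_b=r(K,\Pi)$. If $\rho<r(K,\Pi)$, their solution $X_K$ is positive definite and $J_\rho(K,\Pi)=\operatorname{Tr}X_K^{-1}$. Moreover, $X_K^{-1}$ is the least symmetric $Y$ with

$$(A-BK)^\top Y+Y(A-BK)+Q+K^\top K+\rho^2Y^2\preceq0 .$$

(d) In case (b), put $v=u+K^\star x$ and $\tilde w=w-\rho^2Px$, so that $\dot x=A^\circ x+Bv+\tilde w$. Every phasor satisfies

$$|w|^2-\rho^2|z|^2=|\tilde w|^2-\rho^2|v|^2. \tag{6}$$

A controller is feasible if and only if the loop driven by $\tilde w$ is internally stable and its map $T_v:\tilde w\mapsto v$ has $\|T_v\|_\infty<1/\rho$. Then

$$J_\rho(K,\Pi)-J^\star_\rho(\Pi)=\mathcal I_\rho(T_v). \tag{7}$$

**Definition 1.** Let $r^\star(\Pi)>0$, and evaluate $X$ and $F$ at $\rho=r^\star(\Pi)$.

The plant is of **Type I** if $r^\star=r_b$ and the following hold:

- $X\succ0$;
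- $F$ has exactly one eigenvalue $-i\omega_\star$ with $\omega_\star\ge0$, counted with algebraic multiplicity;
- $K_cg\ne0$, where $K_c=B^\top X^{-1}$ and $F^\top g=i\omega_\star g$, $g\neq0$.

The plant is of **Type II** if $r^\star<r_b$ and no complex eigenvector of $A^\top$ is an eigenvector of $BB^\top$.

**Lemma 1** (Genericity). Lebesgue-almost every plant is of Type I or Type II. Each type has positive measure.

Up to a null set, the type is therefore decided by whether $r^\star=r_b$.

## III. Sampling-based Mixed Design

Fix a plant $\Pi_0$ of either type, and fix the level $r=r^\star(\Pi_0)$. Thus $\Pi_0$ lies on the boundary of the set of plants for which the specification can be met. Let $U$ be a sufficiently small closed ball centered at $\Pi_0$, and let the gain $K_0$ stabilize every plant in $U$. The plants with margin at least $\delta$ form the class

$$\mathcal P_\delta=\{\Pi\in U:\ r^\star(\Pi)\ge r+\delta\}.$$

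A *learner* knows $U,r,\delta,\varepsilon$ and $\alpha$. It chooses $u$ as a nonanticipative function of the state and of independent randomness. At a stopping time $\tau$ it returns a controller. We require the experiment to be well posed, with $\int_0^\tau|z|^2dt<\infty$ almost surely, on every plant in $U$.

The learner *succeeds* on $\Pi$ if its controller is feasible at level $r$ and $J_r(K,\Pi)-J_r^\star(\Pi)\le\varepsilon$. The value $\varepsilon=\infty$ asks only for feasibility.

**Problem 1.** Determine

$$N(\delta,\varepsilon,\alpha)=\inf\ \sup_{\Pi\in\mathcal P_\delta}\mathbb E_\Pi\int_0^\tau|z|^2dt,$$

where the infimum is over learners that succeed with probability at least $1-\alpha$ on every plant in $\mathcal P_\delta$.

Energy is the natural resource, because in continuous time large inputs can make an experiment arbitrarily short. For Algorithm 1, duration and expected energy have the same order.

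**Theorem 1** (Sample Complexity). Under Assumption 1, there is $\delta_0>0$ such that, for $0<\delta\le\delta_0$, $0<\varepsilon\le\infty$ and $0<\alpha\le1/8$,

$$N(\delta,\varepsilon,\alpha)\asymp\log\frac1\alpha\times\begin{cases}\dfrac1\delta+\dfrac1{\varepsilon(\delta+\varepsilon^2)^{3/2}}&\text{if }\Pi_0\text{ is of Type I},\\[3mm]\dfrac1{\delta^2}+\dfrac1{\delta^4(\varepsilon+\varepsilon^2)}&\text{if }\Pi_0\text{ is of Type II}.\end{cases}$$

Algorithm 1 attains the upper bound.

> **Algorithm 1: Mixed Design at an Inflated and Capped Level**
>
> **Input:** level $r$, gain $K_0$, duration $T$, confidence radius $\eta$.
>
> 1. Apply $u=-K_0x+\xi$ on $[0,T]$. Here $d\xi=-\xi\,dt+dW'$, $\xi(0)=0$, and $W'$ is an independent Brownian motion.
> 2. Compute $\hat\Pi=\big(\int_0^Tdx\,\zeta^\top\big)\big(\int_0^T\zeta\zeta^\top dt\big)^{-1}$.
> 3. Set $\hat\rho=\min\{r+\eta,\ r^\star(\hat\Pi)-\eta^2\}$.
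> 4. Return the central gain $\hat K$ of $\hat\Pi$ at level $\hat\rho$. If $\hat\rho\le0$, return $K_0$.

Steps 3 and 4 use no further data, and we treat them as exact. We say that the rule is *uncapped* when $\hat\rho=r+\eta$. If $\|\hat\Pi-\Pi\|_Q\le\eta$, an uncapped rule returns a feasible gain, by (2).

### A. Local Structure at the Feasibility Boundary

**Lemma 2** (Square-Root Fold). Suppose that $r_b(\mathsf a_0)>0$ and that, at $\rho=r_b(\mathsf a_0)$, the matrix $F$ satisfies the eigenvalue condition of Type I. Let $Ff=-i\omega_\star f$ and $F^\top g=i\omega_\star g$ with $f,g\ne0$, both real if $\omega_\star=0$. Then $r_b$ is analytic near $\mathsf a_0$, and locally

$$X(\mathsf a,\rho)=\mathcal X(\mathsf a,s),\qquad s=\sqrt{r_b(\mathsf a)-\rho},$$

with $\mathcal X$ analytic near $(\mathsf a_0,0)$. The eigenvalue $\lambda$ of $F$ near $-i\omega_\star$ has $\operatorname{Re}\lambda\asymp s$. Finally, $\partial_s\mathcal X(\mathsf a_0,0)\,f$ is a nonzero multiple of $g$.

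We record the consequences for a plant $\Pi\in U$ with margin $\mu=r^\star(\Pi)-r>0$.

*Type I.* Near $\Pi_0$ we have $\mathcal X\succ0$, so $r^\star=r_b$. The spectral projections of $F$ at $\lambda$ and $\bar\lambda$ are bounded. The other eigenvalues stay away from the imaginary axis. At level $r$, therefore,

$$\|\Gamma\|_\infty\le C\mu^{-1/2},\qquad\|\Gamma\|_2^2\le C\mu^{-1/2}. \tag{8}$$

Put $K_c(\Pi)=B^\top\mathcal X(\Pi,0)^{-1}$. Substitution shows that $\mathcal X(\Pi,0)$ also solves (3) for the closed-loop data of this gain, at level $r^\star(\Pi)$ and with the same $F$. That equation makes $A-BK_c(\Pi)$ Hurwitz, and (4) gives $r(K_c(\Pi),\Pi)=r^\star(\Pi)$.

Lemma 2 now applies to the closed-loop data too. Hence $r(K,\Pi)$ is analytic near $(K_c(\Pi_0),\Pi_0)$. Since $K_c(\Pi)$ maximizes it, nearby gains satisfy

$$r(K,\Pi)\ge r^\star(\Pi)-C\|K-K_c(\Pi)\|^2. \tag{9}$$

*Type II.* Here $X$ is analytic near $(\Pi_0,r)$, the matrix $-F$ is uniformly Hurwitz, and $-CI\preceq\partial_\rho X\preceq-cI$. At $\rho=r^\star(\Pi)$, the matrix $X$ is positive semidefinite and singular. Thus

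$$\lambda_{\min}X(\Pi,\rho)\asymp r^\star(\Pi)-\rho. \tag{10}$$

### B. Upper Bounds: Feasibility and Optimality of the Learned Gain

**Lemma 3** (Estimation). There is $C_1$ such that the following holds for $\Pi\in U$, $\alpha\le1/8$ and $T\ge C_1\log(1/\alpha)$. The experiment of Algorithm 1 has expected energy at most $C_1T$, and with probability at least $1-\alpha$,

$$\|\hat\Pi-\Pi\|_Q^2\le C_1\log(1/\alpha)/T .$$

**Lemma 4** (Cost Perturbation). Let $K$ be a gain.

(a) If $r(K,\Pi')>\rho+\eta$ and $\|\Pi-\Pi'\|_Q\le\eta$, then $\rho J_\rho(K,\Pi)\le(\rho+\eta)J_{\rho+\eta}(K,\Pi')$.

(b) Let $\Pi\in U$ have positive margin, and put $M=(K-K^\star)\Gamma$ at level $r$. If $\|M\|_\infty\le c$, then $K$ is feasible and $J_r(K,\Pi)-J_r^\star(\Pi)\le C\|M\|_2^2$.

**Theorem 2** (Robustness to Model Error). Let $\Pi\in U$ have margin $\mu>0$, and let $\|\hat\Pi-\Pi\|_Q\le\eta$ with $\eta>0$. Let $\hat K$ be given by Steps 3 and 4.

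(a) For Type I, if $\eta\le c\sqrt\mu$, then $\hat K$ is feasible and its excess cost is at most $C\min\{\sqrt\mu,\ \eta^2\mu^{-3/2}\}$.

(b) For Type II, if $\eta\le\mu/4$, then $\hat K$ is feasible and its excess cost is at most $C\min\{\eta\mu^{-2},\ \eta^2\mu^{-4}\}$.

*Proof.* (a) Write $\hat K=\hat B^\top\mathcal X(\hat\Pi,\hat s)^{-1}$. Since $r^\star$ is 1-Lipschitz,

$$\hat s^2=\max\{r^\star(\hat\Pi)-r-\eta,\ \eta^2\}\le\mu .$$

If the rule is uncapped, $\hat K$ is feasible. Otherwise $\hat s=\eta$, so $\hat K=K_c(\Pi)+O(\eta)$. Then (9) gives $r(\hat K,\Pi)\ge r+\mu-C\eta^2>r$.

In both cases, $\hat K=K_c(\Pi)+O(\sqrt\mu)$ and $0<r(\hat K,\Pi)-r\le\mu$. Lemma 2 for the closed-loop data and Proposition 1(c) give

$$J_r(\hat K,\Pi)=\operatorname{Tr}\mathcal X(\Pi,0)^{-1}+O(\sqrt\mu).$$

The optimal cost $J_r^\star(\Pi)=\operatorname{Tr}\mathcal X(\Pi,\sqrt\mu)^{-1}$ has the same expansion. This proves the bound $C\sqrt\mu$. It also implies the second bound when $\eta\ge c\mu$.

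If $\eta\le c\mu$, then $\hat s^2\in[\mu-2\eta,\mu]$, so $\|\hat K-K^\star\|\le C\eta/\sqrt\mu$. By (8), $\|M\|_\infty\le C\eta/\mu$ and $\|M\|_2^2\le C\eta^2\mu^{-3/2}$. Apply Lemma 4(b).

(b) The rule is uncapped, so $\hat K$ is feasible. Two applications of Lemma 4(a) give

$$rJ_r(\hat K,\Pi)\le(r+\eta)J^\star_{r+\eta}(\hat\Pi)\le(r+2\eta)J^\star_{r+2\eta}(\Pi).$$

By (10), $J_\rho^\star(\Pi)=O(\mu^{-1})$ and $\partial_\rho J^\star_\rho(\Pi)=O(\mu^{-2})$ on $[r,r+2\eta]$. The excess is therefore $O(\eta\mu^{-2})$. This implies the second bound when $\eta\ge c\mu^2$.

For the remaining case, let $\hat X=X(\hat\Pi,r+\eta)$. Then $\hat X-X=O(\eta)$ and $\hat X^{-1}=O(\mu^{-1})$, so

$$(\hat K-K^\star)X=(\hat B-B)^\top+\hat B^\top\hat X^{-1}(X-\hat X)=O(\eta/\mu).$$

By (5) and (10), both $\|M\|_\infty$ and $\|M\|_2$ are $O(\eta\mu^{-2})$. Lemma 4(b) applies when $\eta\le c\mu^2$. ∎

*Proof of the upper bound in Theorem 1.* Take $T=C_1\eta^{-2}\log(1/\alpha)$, with

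$$\eta=c\min\{\sqrt\delta,\ \sqrt\varepsilon\,(\delta+\varepsilon^2)^{3/4}\}\quad\text{(Type I)},\qquad \eta=c\min\{\delta,\ \delta^2(\sqrt\varepsilon+\varepsilon)\}\quad\text{(Type II)}.$$

Apply Lemma 3 and Theorem 2, noting that $\mu\ge\delta$. For Type I, use the first cost bound if $\mu$ is below a small multiple of $\varepsilon^2$. Otherwise $\mu\ge c(\delta+\varepsilon^2)$, and the second bound applies. For Type II, use the first bound if $\varepsilon\ge1$ and the second if $\varepsilon<1$. ∎

### C. Lower Bounds: Nearby Plants with No Common Controller

**Lemma 5** (Change of Measure). Suppose that an event determined by the learner's output has probability at least $1-\alpha$ under $\Pi_1$ and at most $\alpha$ under $\Pi_2$, where $\alpha\le1/8$. Then the expected energy under $\Pi_1$ is at least $\|\Pi_1-\Pi_2\|_Q^{-2}\log(1/\alpha)$.

It is therefore enough to find close plants on which no single controller succeeds. We begin with feasibility.

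**Theorem 3** (Obstruction to Feasibility). For small $\delta$, there are two plants in $\mathcal P_\delta$ with no common feasible controller. Their distance is $O(\sqrt\delta)$ for Type I and $O(\delta)$ for Type II.

*Proof.* Throughout, $A,B,X,F$ belong to $\Pi_0$ at level $r$.

*Type I.* Put $\zeta_\star=(x_\star,u_\star)=(Xf,-B^\top f)$ and $w_\star=r^2f$. Equation (3) gives $(i\omega_\star-A)x_\star-Bu_\star=w_\star$, and we have $Qx_\star=(i\omega_\star-A)^*f$. Hence every solution of $(i\omega_\star-A)x-Bu=w$ satisfies $z_\star^*z=f^*w$. For the response to $w_\star$ under any controller that stabilizes $\Pi_0$, it follows that

$$|z|^2=|z_\star|^2+|z-z_\star|^2,\qquad |w_\star|^2=r^2|z_\star|^2. \tag{11}$$

Choose a real $n\times m$ matrix $L$ with $L^\top f\ne0$. Set $\Lambda=[LK_c\ \ L]$ and $\Pi_\pm=\Pi_0\pm\eta\Lambda$. Note that $\Lambda\zeta_\star=0$.

Suppose that $K$ is feasible for both plants. For small $\eta$ it stabilizes $\Pi_0$, by (2), and its response to $w_\star$ satisfies $r^2|z|^2<|w_\star\mp\eta\Lambda\zeta|^2$. Averaging over the two signs gives

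$$r^2|z|^2<|w_\star|^2+\eta^2\|\Lambda\|_Q^2\,|z-z_\star|^2.$$

This contradicts (11) once $\eta\|\Lambda\|_Q\le r$.

It remains to bound the margins. For $\Pi_\pm$, the left side of (3) at this same $X$ equals $-\eta^2LL^\top$. With $F_\pm=F\pm\eta K_c^\top L^\top$, the computation behind (4) gives

$$\Phi_\pm(\omega)-r^2I=(i\omega+F_\pm)^*Q^{-1}(i\omega+F_\pm)+\eta^2LL^\top .$$

For unit vectors $p$, therefore,

$$p^*(\Phi_\pm(\omega)-r^2I)p\ge c\big(|(i\omega+F)p|^2+\eta^2|L^\top p|^2\big)\ge c\eta^2 .$$

The last step uses compactness: $(i\omega+F)p$ vanishes only when $p$ is a multiple of $f$ or $\bar f$, and it is large for large $|\omega|$. Since $r^\star=r_b$ locally, both margins are at least $c\eta^2$. Take $\eta=C\sqrt\delta$.

*Type II, Step 1: a direction that increases the margin.* For $0\ne e\in\ker X$, let $p(t)=e^{-Ft}e$. We claim that $Xp$ is not identically zero. Otherwise $\ker X$ would contain a complex eigenvector $p_0$ of $F$. Then $A^\top p_0=Fp_0$, and (3) gives $BB^\top p_0=r^2p_0$. Definition 1 excludes this.

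Replace $A$ by $A-\eta I$ and $r^2$ by $r^2+b\eta$. The solution of (3) becomes

$$X+\eta\int_0^\infty e^{-F^\top t}(2X-bI)e^{-Ft}dt+O(\eta^2).$$

For a small fixed $b>0$, the claim makes the integral positive definite on $\ker X$. The new solution is then positive definite for small $\eta$. Hence $r^\star(\Pi_0-\eta[I\ 0])\ge r+c\eta$.

Set $\Lambda=-[I\ 0]-c_0\Pi_0$ with $c_0>0$ small. The Lipschitz property gives $r^\star(\Pi_0+\eta\Lambda)\ge r+c\eta$. Thus

$$\Pi_1=(1+\delta/r)\Pi_0,\qquad\Pi_2=\Pi_0+\eta\Lambda,\qquad \eta=\ell\delta,$$

belong to $\mathcal P_\delta$ when the constant $\ell$ is large and $\delta$ is small.

*Step 2: an extremal disturbance.* Fix $e$ as above. For $t\ge0$, put $x_\star=Xp$, $u_\star=-B^\top p$ and $w_\star=r^2p$. By (3), this is a trajectory of $\Pi_0$ from $x_\star(0)=0$. Also $Qx_\star=-\dot p-A^\top p$.

Integration by parts gives $\int z_\star^\top z=\int p^\top w$ for every square-integrable trajectory starting at zero. Consequently (11) holds with $L^2$ norms for the response to $w_\star$ under any stabilizing controller.

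Hats now denote Fourier transforms. We have $\hat p=(i\omega+F)^{-1}e$ and $\Pi_0\hat\zeta_\star=i\omega\hat x_\star-\hat w_\star$. Therefore

$$\operatorname{Re}\big(\hat w_\star^*\Lambda\hat\zeta_\star\big)=c_0r^4|\hat p|^2-r^2\hat p^*X\hat p .$$

This is positive for large $\omega$, because $Xe=0$. Fix a bounded interval $\Omega$ on which its integral is some $c_1>0$.

*Step 3: contradiction.* Suppose that $K$ is feasible for $\Pi_1$ and $\Pi_2$. By (2), $r(K,\Pi_0)\ge r-C\delta$. Let $\zeta$ be the response of $\Pi_0$ to $w_\star$, and put $\varphi=|\hat w_\star|^2-r^2|\hat z|^2$. Then $|\hat z|\le C|\hat w_\star|$, and

$$\varphi\ge-C\delta|\hat w_\star|^2,\qquad\int_{\mathbb R}\varphi\,d\omega=-2\pi r^2\|z-z_\star\|_2^2 .$$

These relations imply $\|z-z_\star\|_2^2\le C\delta$ and $\int_\Omega\varphi\le C\delta$. The constants do not depend on $\ell$.

Feasibility for $\Pi_2$ gives $|\hat w_\star-\eta\Lambda\hat\zeta|^2\ge r^2|\hat z|^2$. Expanding and integrating over $\Omega$,

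$$C\delta\ge\int_\Omega\varphi\,d\omega\ge2\eta(c_1-C\sqrt\delta)-C\eta^2 .$$

This is false if $\ell$ is chosen large and then $\delta$ is small. ∎

We turn to accuracy. In the next lemma, subscripts refer to two plants in $U$ with positive margins, at level $r$.

**Lemma 6** (Incompatible Optima). Let $M=(K_2^\star-K_1^\star)\Gamma_1$. Suppose that on a measurable set $\Omega$ of frequencies,

$$\|M\|+\|(P_2-P_1)\Gamma_1\|+\|\Pi_2-\Pi_1\|\big(1+\|\Gamma_1\|+\|K_1^\star\Gamma_1\|\big)\le C_0. \tag{12}$$

If one controller is feasible and $\varepsilon$-optimal for both plants, then $\int_\Omega\|M(i\omega)\|^2d\omega\le C\varepsilon$, where $C$ also depends on $C_0$.

**Theorem 4** (Obstruction to Accuracy). Let $0<\eta\le\mu$ with $\mu$ small. Put $\Pi_j=\kappa_j\Pi_0$, where $\kappa_1=1+\mu/r$ and $\kappa_2=\kappa_1+\eta/r$. If one controller is feasible and $\varepsilon$-optimal for both plants, then

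$$\varepsilon\ge c\,\eta^2\mu^{-3/2}\quad\text{(Type I)},\qquad\varepsilon\ge c\,\frac{y^2}{1+y},\quad y=\frac{\eta}{\mu^2}\quad\text{(Type II)}.$$

*Proof.* Let $\bar X_j=X(\Pi_0,r/\kappa_j)$, and let $A,B$ belong to $\Pi_0$. Scaling (3) gives $X_j=\kappa_j\bar X_j$ and $K_j^\star=B^\top\bar X_j^{-1}$. Define

$$H=\bar X_2^{-1}(\bar X_2-\bar X_1),\qquad S(\omega)=(i\omega+F_1)^{-1}\bar X_1^{-1}.$$

By (5), $\Gamma_1=\bar X_1S$ and $M=-B^\top HS$. The left side of (12) is at most $C\eta+C(\|H\|+\eta)\|S\|$.

*Type I.* We have $\bar X_j=\mathcal X(\Pi_0,s_j)$, with $s_j\asymp\sqrt\mu$ and $s_2-s_1\asymp\eta/\sqrt\mu$. Thus $\|H\|\le C\eta/\sqrt\mu$ and $\|S\|\le C/\sqrt\mu$. So (12) holds at all frequencies.

Let $\lambda_1$ be the eigenvalue of $F_1$ near $-i\omega_\star$. Choose its eigenvector $f_1$ so that $f_1\to f$ as $\mu\to0$. Then

$$M(i\omega)\bar X_1f_1=-\frac{s_2-s_1}{i\omega+\lambda_1}\big(K_c\,\partial_s\mathcal X(\Pi_0,0)f+o(1)\big).$$

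The limiting vector is nonzero, by Lemma 2 and $K_cg\ne0$. Hence $\|M(i\omega)\|\ge c\eta/\mu$ whenever $|\omega+\operatorname{Im}\lambda_1|\le\sqrt\mu$. Apply Lemma 6 on this interval.

*Type II.* Here $c\eta I\preceq\bar X_2-\bar X_1\preceq C\eta I$ and $\|H\|\le C\eta/\mu$. Let $e$ be a unit eigenvector of $\bar X_1$ for its smallest eigenvalue $\nu\asymp\mu$. Put $h=He$. Then

$$|h|\ge e^\top h=1-\nu\,e^\top\bar X_2^{-1}e\ge1-\frac{\nu}{\nu+c\eta}\ge c\eta/\mu .$$

Moreover, $|\bar X_2h|\le C\eta\le C\mu|h|$. Evaluating (3) for $\bar X_2$ on $h$ gives

$$|B^\top h|^2\ge\big((r/\kappa_2)^2-C\mu\big)|h|^2\ge c|h|^2 .$$

Since $(i\omega+F_1)^{-1}=(i\omega)^{-1}I+O(\omega^{-2})$, we obtain $|M(i\omega)e|\ge cy/|\omega|$ for $|\omega|\ge C$. Also $\|S\|\le C/(\mu|\omega|)$ there. Thus (12) holds on $\Omega=\{|\omega|\ge C(1+y)\}$. Lemma 6 gives $\varepsilon\ge cy^2/(1+y)$. ∎

*Proof of the lower bound in Theorem 1.* Theorem 3 and Lemma 5 give the terms $\delta^{-1}$ and $\delta^{-2}$. For the other terms, let $\ell$ be a large constant.

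For Type I, take $\mu=\delta+\ell^2\varepsilon^2$ and $\eta^2=\ell\varepsilon\mu^{3/2}$. Then $\eta\le\mu$. If $\varepsilon$ is below a small constant, both plants of Theorem 4 lie in $\mathcal P_\delta$, and no controller succeeds on both. Lemma 5 gives the second term. For larger $\varepsilon$, that term is $O(1)$ and is absorbed by $\delta^{-1}$.

For Type II, take $\mu=\delta$ and $\eta=\ell\delta^2(\sqrt\varepsilon+\varepsilon)$. If $\eta\le\delta$, Theorem 4 and Lemma 5 give the second term. Otherwise that term is $O(\delta^{-2})$. ∎

### D. Certification and Certainty Equivalence

A *certifying* learner may abstain. On every plant in $U$, it must return an infeasible controller with probability at most $\alpha$. On every plant in $\mathcal P_\delta$, it must return a feasible controller with probability at least $1-\alpha$.

**Corollary 1.** For both types, small $\delta$ and $\alpha\le1/8$, the minimax energy of a certifying learner is of order $\delta^{-2}\log(1/\alpha)$.

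*Proof.* For the upper bound, run Algorithm 1 with $\eta=\delta/4$, and abstain unless the rule is uncapped. For the lower bound, note that $\Pi_0$ has no feasible controller, whereas $(1+\delta/r)\Pi_0\in\mathcal P_\delta$. Apply Lemma 5 to the event that a controller is returned. ∎

*Certainty equivalence* performs Steps 1 and 2 and returns the central gain of $\hat\Pi$ at the prescribed level $r$. It fails if that gain does not exist or is infeasible for the true plant.

**Theorem 5** (Failure of Certainty Equivalence). Let the true plant be $\Pi_\delta=(1+\delta/r)\Pi_0$, and let $\delta\to0$ and $T\to\infty$.

(a) For Type I, if $T\delta^2\to0$, the failure probability tends to one.

(b) For Type II, if $T\delta^4\to0$, the failure probability has lower limit at least $1/2$.

*Proof.* Put $\Delta=\hat\Pi-\Pi_\delta$. The proof of Lemma 3 shows that $T^{-1}\int_0^T\zeta\zeta^\top dt$ converges in probability to a positive definite matrix. By the martingale central limit theorem, $\sqrt T\Delta$ converges in law to a nondegenerate centered Gaussian matrix.

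(a) Suppose that the returned gain $K$ exists and is feasible, and put $s^2=r^\star(\hat\Pi)-r>0$. Rescaling time gives $r(K,\Pi_0)>r/(1+\delta/r)$. By (11), the response to $w_\star$ satisfies $|z-z_\star|\le C\sqrt\delta$. Since $u=-Kx$, $u_\star=-K_cx_\star$ and $K$ is bounded, it follows that $|(K-K_c)x_\star|\le C\sqrt\delta$.

On the other hand, Lemma 2 gives

$$(K-K_c)x_\star=-sK_c\,\partial_s\mathcal X(\Pi_0,0)f+O(s^2+\delta+\|\Delta\|),$$

and the coefficient of $s$ is nonzero. Success thus requires $0<r^\star(\hat\Pi)-r\le C(\delta+\|\Delta\|^2)$.

Homogeneity gives $\nabla r^\star(\Pi_0)\ne0$. Hence $\sqrt T\,(r^\star(\hat\Pi)-r)$ has a nondegenerate Gaussian limit, while $\sqrt T(\delta+\|\Delta\|^2)\to0$ in probability. The success probability tends to zero.

(b) Fix $0\ne e\in\ker X(\Pi_0,r)$. When the gain exists, let $\hat X,\hat F$ belong to $\hat\Pi$ at level $r$, and put $p=\hat F^{-1}e$. The estimated loop has the zero-frequency phasor

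$$\zeta=(\hat Xp,-\hat B^\top p),\qquad w=r^2p+\hat Xe .$$

By (6), $|w|^2-r^2|z|^2=|\hat Xe|^2=O(\delta^2+\|\Delta\|^2)$. On the true plant, the corresponding disturbance is $w+\Delta\zeta$. Feasibility therefore requires

$$w^\top\Delta\zeta\ge-C(\delta^2+\|\Delta\|^2).$$

The vectors $w$ and $\zeta$ converge to deterministic limits. These are nonzero, because $F^{-1}e\neq0$ and $|w|=r|z|$ in the limit. After multiplication by $\sqrt T$, the left side has a nondegenerate centered Gaussian limit and the right side tends to zero. The success probability has upper limit at most $1/2$. ∎

## IV. Example and Discussion

The scalar plant $\dot x=ax+bu+w$, with $Q=1$ and $b>0$, shows the two mechanisms in closed form. A stabilizing gain $k$ has

$$r(k)=\frac{bk-a}{\sqrt{1+k^2}} .$$

If $a<0$, the maximum $\sqrt{a^2+b^2}=r_b$ is attained at $k=-b/a$. A model error $\eta$ changes the estimated maximum by order $\eta$, but using the estimated maximizer loses only $O(\eta^2)$. This is why learning precedes certification for Type I.

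If $a>0$, then $r^\star=b<r_b$. At level $r=b-\delta$, the central gain is $k^\star=b/X$ with $X=\sqrt{a^2+b^2-r^2}-a$, and

$$r(k^\star)^2-r^2=\frac{X^2(a+X)^2}{X^2+b^2}\asymp\delta^2 .$$

A margin of $\delta$ is available, but the cost-optimal gain retains only order $\delta^2$ of it. This explains the $\delta^{-4}$ in Theorem 5. In this scalar case one very large gain is nearly optimal in $\mathcal H_\infty$ norm for all nearby plants. The assumption $n\ge2$ and the eigenvector condition of Type II exclude that degeneracy.

For fixed $\delta$, both laws scale as $1/\varepsilon$ when $\varepsilon\to0$. This agrees with the quadratic dependence on gain errors in [1]. Theorem 1 shows that the $1/\varepsilon$ regime begins only at energy $\delta^{-2}$ for Type I and $\delta^{-4}$ for Type II.

The results are local, and we have not tracked how the constants depend on dimension. They do not cover singular noise matrices, output feedback, controllers that keep adapting after deployment, or the null set of plants of neither type.

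## Appendix A: Lemmas and Proofs

*Proof of Lemma 1.* Let $\mathcal O$ be the set of controllable plants for which the map $Z\mapsto AZ+ZA^\top$ is invertible and $A^\top$ shares no eigenvector with $BB^\top$. Its complement is null. For the last condition, fix $A$ with distinct eigenvalues. Since $n\ge2$, each eigenvector of $A^\top$ is an eigenvector of $BB^\top$ only for $B$ in a proper algebraic set.

Plants in $\mathcal O$ with $r^\star<r_b$ are of Type II. For the remaining plants in $\mathcal O$, at $\rho=r^\star=r_b$ we have $X\succeq0$, and $F$ has an imaginary eigenvalue.

Consider the semialgebraic set of tuples $(F,B,\rho,X)$ with $\rho>0$ and

$$F^\top X+XF-XQX+\rho^2I=BB^\top,\qquad [A\ B]:=[F^\top-XQ\ \ B]\in\mathcal O .$$

This equation is (3) rewritten. Its derivative in $X$ is $Z\mapsto AZ+ZA^\top$. The set is therefore a manifold of dimension $n^2+nm+1$, with local coordinates $(F,B,\rho)$.

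We show that each way of violating Type I has codimension at least two. Semialgebraic maps do not increase dimension [21], so the corresponding plants form a null set.

*The eigenvalue condition fails.* The characteristic polynomial of $F$ then has a factor $s^2$, $s(s^2+\omega^2)$ or $(s^2+\omega_1^2)(s^2+\omega_2^2)$. Such matrices have codimension at least two.

In the other two cases, $F$ lies in a hypersurface. It suffices to show that the bad set has empty interior when $B$ varies with $F$ and $\rho$ fixed. Along such a variation,

$$A\dot X+\dot XA^\top=\dot BB^\top+B\dot B^\top. \tag{A.1}$$

*The matrix $X\succeq0$ is singular.* Let $Xe=0$ with $e\neq0$, and solve $A^\top Y+YA=ee^\top$. By (A.1), $e^\top\dot Xe=2\operatorname{Tr}(\dot B^\top YB)$. If $YB=0$, then $B^\top ee^\top B=0$. This is impossible, since (3) gives $|B^\top e|^2=\rho^2|e|^2$. Hence some variation makes $e^\top Xe$ negative.

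*We have $X\succ0$ but $K_cg=0$.* The vector $g$ is fixed along the variation, and $\dot K_cX=\dot B^\top-K_c\dot X$. If $\dot K_c=0$, then (A.1) becomes

$$(A-BK_c)\dot X+\dot X(A-BK_c)^\top=0 .$$

The matrix $A-BK_c$ is Hurwitz, so $\dot X=0$ and $\dot B=0$. The linear map $\dot B\mapsto\dot K_c$ is thus bijective, and some variation makes $K_cg$ nonzero.

Finally, consider plants near $[A\ 0]$. If $A$ is Hurwitz, (3) gives $X\succ0$ at $\rho=r_b$. By continuity, $r^\star=r_b$ nearby. If $A$ is unstable and has no imaginary eigenvalue, then $0=r^\star<r_b$ at $[A\ 0]$, and the strict inequality persists nearby. So both types have positive measure. ∎

*Proof of Lemma 2.* Regard $X$ and $\theta=\rho^2$ as unknowns in (3), and add the equation $\operatorname{Re}\lambda(A^\top+QX)=\sigma$. Simplicity of the eigenvalue gives $g^*f\ne0$. The linearization at $\sigma=0$ is

$$(Z,\tau)\mapsto\Big(F^\top Z+ZF+\tau I,\ \operatorname{Re}\frac{g^*QZf}{g^*f}\Big).$$

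Suppose that it vanishes. Evaluating the first component on $f$ gives $\tau=0$. By the eigenvalue condition, the real symmetric kernel of $Z\mapsto F^\top Z+ZF$ is spanned by $Z_0=\operatorname{Re}(gg^*)$. We have $Z_0f=\beta(g^*f)g$, where $\beta=1$ if $\omega_\star=0$ and $\beta=1/2$ otherwise. The second component at $Z_0$ is $\beta g^*Qg>0$. The linearization is therefore injective, and hence invertible.

The implicit function theorem gives analytic solutions $X(\mathsf a,\sigma)$ and $\theta(\mathsf a,\sigma)$. For small $\sigma\ge0$, this $X$ is the solution in Proposition 1(a). By (4), $\theta(\mathsf a,0)=r_b(\mathsf a)^2$.

Differentiate (3) in $\sigma$ and evaluate on a unit eigenvector $f_\sigma$ of $F$ for $\lambda$. This gives

$$\partial_\sigma\theta=-2\sigma\,f_\sigma^*(\partial_\sigma X)f_\sigma .$$

At $(\mathsf a_0,0)$ we get $\partial_\sigma\theta=0$, so $\partial_\sigma X$ is a positive multiple of $Z_0$. Since $f^*Z_0f>0$, it follows that $r_b^2-\theta=\sigma^2h$ with $h$ analytic and positive. Thus $s=\sigma\sqrt{h/(r_b+\sqrt\theta)}$ is an analytic change of variable, and all the claims follow. ∎

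*Proof of Lemma 3.* The pair $(x,\xi)$ is an Ornstein–Uhlenbeck process with identity diffusion, and it is uniformly stable over $U$. The vector $\zeta$ is an invertible linear image of it. Hence $V=\int_0^T\zeta\zeta^\top dt$ satisfies $cTI\preceq\mathbb EV\preceq CTI$ for $T\ge1$. This proves the energy bound.

For a unit vector $a$, the variable $a^\top Va$ is a weighted sum of independent squared standard Gaussians. The weights sum to at most $CT$. By Young's convolution inequality, each weight is at most $C$. The deviation inequality of [22] shows that, for fixed $c'>0$, a deviation of $c'T$ from the mean has probability at most $2e^{-cT}$. By polarization, $cTI\preceq V\preceq CTI$ outside an event of probability $Ce^{-cT}$.

Now $\hat\Pi-\Pi=\big(\int_0^TdW\,\zeta^\top\big)V^{-1}$. On the good event, each entry of the stochastic integral has quadratic variation at most $CT$. By the exponential martingale inequality, the probability that this event holds and a given entry exceeds $y$ in modulus is at most $2e^{-y^2/(2CT)}$. Take $y=C\sqrt{T\log(1/\alpha)}$ and apply a union bound. ∎

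*Proof of Lemma 4.* (a) By (2), $K$ is feasible for $\Pi$ at level $\rho$. Put $\rho'=\rho+\eta$, and let $P'=X_K^{-1}$ for $\Pi'$ at level $\rho'$. With $\zeta=(x,-Kx)$,

$$2x^\top P'(\Pi-\Pi')\zeta\le\eta\big(\rho'|P'x|^2+|z|^2/\rho'\big).$$

Combining this with the Riccati equation for $P'$ gives

$$2x^\top P'(A-BK)x+(\rho/\rho')|z|^2+\rho\rho'|P'x|^2\le0 .$$

Thus $Y=(\rho'/\rho)P'$ satisfies the inequality in Proposition 1(c). Take traces.

(b) We have $T_v=-(I+MB)^{-1}M$. If $\|M\|_\infty$ is small, the loop is stable by the small-gain theorem, and $r\|T_v\|_\infty\le1/2$. Proposition 1(d) then gives feasibility and $\mathcal I_r(T_v)\le C\|T_v\|_2^2\le C\|M\|_2^2$. ∎

*Proof of Lemma 5.* By Girsanov's theorem [23], the relative entropy between the two stopped experiments is

$$\tfrac12\,\mathbb E_{\Pi_1}\!\int_0^\tau|(\Pi_1-\Pi_2)\zeta|^2dt\le\tfrac12\|\Pi_1-\Pi_2\|_Q^2\ \mathbb E_{\Pi_1}\!\int_0^\tau|z|^2dt .$$

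By the data-processing inequality, it is at least $(1-2\alpha)\log\frac{1-\alpha}{\alpha}\ge\frac12\log\frac1\alpha$. ∎

*Proof of Lemma 6.* Let $t_j(\omega)=\|T_{v,j}(i\omega)\|$. Proposition 1(d) gives $t_j<1/r$ and $\int t_j^2\,d\omega\le2\pi\varepsilon$.

Fix $\omega\in\Omega$ and a unit vector $b$. Take the phasor of the first loop with $\tilde w_1=b$. Then

$$|v_1|\le t_1,\qquad x=\Gamma_1(b+B_1v_1),\qquad u=v_1-K_1^\star x .$$

The same $\zeta$ belongs to a phasor of the second loop, with

$$\tilde w_2=b-(\Pi_2-\Pi_1)\zeta-r^2(P_2-P_1)x,\qquad v_2=v_1+M(b+B_1v_1).$$

By (12), $|\tilde w_2|\le C$, so $|v_2|\le Ct_2$. Hence

$$|Mb|\le|v_2|+(1+\|M\|\|B_1\|)|v_1|\le C(t_1+t_2).$$

Take the supremum over $b$, square, and integrate over $\Omega$. ∎
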